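# A sharp Motzkin–Straus inequality with matrix weights and the maximum weight clique problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted Motzkin–Straus theorem is extended from a weight vector to a weight matrix. Suppose that, for every vertex $j$ of a graph, row $j$ of a symmetric matrix $C$ has sum at most $w_j>0$ on each clique. We prove that for all $y\ge0$

$$y^TCy\le\sum_i w_iy_i^2+2\sum\min(w_i,w_j)\,y_iy_j,$$

where the last sum runs over the non-adjacent pairs. For every graph and every $w$, each coefficient on the right is best possible. Localized forms of the weighted theorem follow.

We also classify the quadratic programs over the simplex that solve the maximum weight clique problem on all graphs and whose entries depend only on the weights and adjacency of the two vertices concerned. Their local optima are described by weighted forests. For the entrywise smallest program, and weights with distinct subset sums, the local optima correspond exactly to the cliques that cannot be improved by an exchange in which only one vertex enters or only one vertex leaves.

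*Key words:* maximum weight clique, Motzkin–Straus theorem, quadratic programming, copositive matrices, local optima

## 1 Introduction

Throughout, $G(V,E)$ is a simple graph on $V=\{1,\dots,n\}$, and $\bar E$ is the set of non-adjacent pairs of distinct vertices. Sums over $E$ and $\bar E$ run over unordered pairs. We write $N(i)$ for the neighborhood of $i$. For $S\subseteq V$, we write $G[S]$ for the induced subgraph, $\chi^S$ for the characteristic vector, and $A_S$ for the principal submatrix of a matrix $A$. A *clique* is a set of pairwise adjacent vertices, possibly empty. The all-ones matrix is $J$, the unit vectors are $e_i$, and inequalities between matrices are entrywise.

The vertices carry positive weights and are numbered so that

$$w_1\ge w_2\ge\dots\ge w_n=w_{\min}.$$

Put $W(S)=\sum_{i\in S}w_i$. The *maximum weight clique problem* is the NP-hard problem of finding a clique $Q$ with the largest $W(Q)$. This largest value is denoted by $\omega=\omega(G,w)$. Let $\Delta=\{x\ge0:\sum_ix_i=1\}$. A nonempty clique $Q$ is represented by the point $x^Q\in\Delta$ with coordinates $w_i/W(Q)$ on $Q$ and zeros elsewhere.

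Motzkin and Straus [15] expressed the unweighted problem as a quadratic program over $\Delta$. After rescaling, the known weighted versions of their theorem read

$$\min_{x\in\Delta}x^TBx=\frac1\omega,\qquad B_{ii}=\frac1{w_i},\quad B_{ij}=0\ \text{ for } ij\in E. \tag{1}$$

They differ in the entries assigned to non-adjacent pairs.

| Formulation | $B_{ij}$ for $ij\in\bar E$ |
|---|---|
| Busygin [5] | $1/w_{\min}$ |
| Gibbons, Hearn, Pardalos and Ramana [7] | at least $(1/w_i+1/w_j)/2$ |
| Guigues [8] | $\gamma/\sqrt{w_iw_j}$, with $\gamma>1$ |

Regularized variants appear in [3,14]. For unit weights, Bradač [4] and Malec and Tompkins [13] replaced the clique number in Turán's theorem by the size of the largest clique through each edge; see also Liu and Ning [12]. The copositive matrices of Hoffman and Pereira [9] give another family of related inequalities.

The closest earlier result is a weighted Turán theorem for digraphs, which Aharoni, Kaiser and Zerbib [1, Section 3] proved in a study of $d$-intervals. Apply it to the complement of $G$, with each edge replaced by two arcs leaving its lighter end. It gives

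$$W(V)+2\sum_{\bar E}\min(w_i,w_j)\ge W(V)^2/\omega .$$

Replacing vertices by many non-adjacent copies then yields (1) with $B_{ij}=1/\max(w_i,w_j)$. We have not seen this consequence stated, but it is implicit in [1] and we do not claim it as new.

Our main result, Theorem 4, allows every vertex to have its own weighting of the graph, given by a row of a symmetric matrix of any rank and sign pattern. All the formulations in the table, as well as the consequence of [1] just described, follow from the single rank one matrix $ww^T/\omega$. Other matrices give the inequalities of [4,9,13], and also localized weighted inequalities that strengthen both [5, Theorem 3] and that consequence of [1].

Section 2 proves the matrix inequality and derives its localized forms. Section 3 classifies the exact quadratic formulations and gives a rounding algorithm. Section 4 describes their local and global optima, extending [5, Theorem 4]. Section 5 extends the trust region condition [5, Theorem 8] to these formulations and proves its converse. Section 6 contains concluding remarks.

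## 2 The Motzkin–Straus theorem and its generalization to matrix weights

Put $d_i=1-w_{\min}/w_i$. Our starting point is the following statement, which for unit weights is the theorem of [15].

**Theorem 1 (Busygin [5, Theorem 3])** *The maximum of $\sum_id_ix_i^2+2\sum_Ex_ix_j$ over $\Delta$ equals $1-w_{\min}/\omega$. It is attained at $x^Q$ for every maximum weight clique $Q$.*

Define symmetric matrices $M$ and $B^*$ by

$$M_{ij}=\begin{cases}w_i,& i=j,\\ 0,& ij\in E,\\ \min(w_i,w_j),& ij\in\bar E,\end{cases}\qquad B^*_{ij}=\frac{M_{ij}}{w_iw_j}.$$

Thus $B^*_{ij}=1/\max(w_i,w_j)$ on $\bar E$, and $x^TB^*x=y^TMy$ when $y_i=x_i/w_i$. For $y\ge0$ set

$$s_j=\sum_{i<j,\ ij\in\bar E}y_i .$$

Because the weights are nonincreasing,

$$y^TMy=\sum_jw_j\big((s_j+y_j)^2-s_j^2\big). \tag{2}$$

The usual proofs move mass between two non-adjacent vertices until one coordinate vanishes. This fails for $B^*$, whose principal submatrix on a non-adjacent pair of unequal weights is positive definite. We shall instead build $y$ up from zero along a path that can be decomposed into cliques at every moment.

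We need two lemmas. The first is the standard greedy fractional coloring argument, applied to the complement of $G$; see [10] for related uses.

**Lemma 2** *Let $t>0$ and $u\ge0$, and suppose that*

$$u_j+\sum_{i<j,\ ij\in\bar E}u_i\le t\quad\text{whenever }u_j>0.$$

*Then $u=\sum_k\lambda_k\chi^{Q_k}$ for at most $n+1$ cliques $Q_k$, with $\lambda_k\ge0$ and $\sum_k\lambda_k=t$. Such a decomposition can be found in $O(n^3)$ arithmetic operations.*

PROOF. Start with a list consisting of the empty clique with coefficient $t$, and process the vertices in order. Suppose that, for every $i<j$, the listed cliques containing $i$ have total coefficient $u_i$. If $u_j=0$, do nothing.

Otherwise, the cliques containing a non-neighbor of $j$ have total coefficient at most $t-u_j$. The remaining cliques therefore have total coefficient at least $u_j$. Add $j$ to them one at a time until exactly $u_j$ is reached, splitting the last one into two copies if necessary. Each vertex lengthens the list by at most one and takes $O(n^2)$ operations. □

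Fix $y\ge0$ together with its numbers $s_j$. For $t\ge0$ define the *truncation* $y(t)$ by

$$y_j(t)=\min\{y_j,\ \max\{0,\,t-s_j\}\}. \tag{3}$$

**Lemma 3** *For $t>0$ the vector $y(t)$ satisfies the hypothesis of Lemma 2. For every $c\in\mathbb R^n$ and $t\ge0$,*

$$c^Ty(t)\le t\max_{Q\text{ a clique}}c^T\chi^Q. \tag{4}$$

*For every continuously differentiable function $\Phi$ on the nonnegative orthant,*

$$\Phi(y)-\Phi(0)=\sum_j\int_{s_j}^{s_j+y_j}\partial_j\Phi(y(t))\,dt. \tag{5}$$

PROOF. If $y_j(t)>0$, then $y_j(t)\le t-s_j$. Since $y(t)\le y$, the coordinates of $y(t)$ at the earlier non-neighbors of $j$ sum to at most $s_j$. Hence Lemma 2 applies, and it gives (4). The case $t=0$ is trivial.

The path $y(t)$ is piecewise linear, starts at $0$, and equals $y$ for large $t$. Its $j$-th coordinate has derivative $1$ on $(s_j,s_j+y_j)$ and is constant before and after this interval. The chain rule gives (5). □

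Call a real symmetric matrix $C$ *subordinate* to $(G,w)$ if

$$\sum_{i\in Q}C_{ji}\le w_j\quad\text{for every vertex }j\text{ and every clique }Q.$$

Different rows may attain their largest sums on different cliques. We can now state the main result.

**Theorem 4** *Every matrix $C$ subordinate to $(G,w)$ satisfies*

$$y^TCy\ \le\ y^TMy=\sum_iw_iy_i^2+2\sum_{\bar E}\min(w_i,w_j)\,y_iy_j\qquad\text{for all }y\ge0. \tag{6}$$

*Moreover, let $P$ be a symmetric matrix with diagonal $w$. Then $y^TCy\le y^TPy$ holds for all subordinate $C$ and all $y\ge0$ if and only if $P\ge M$.*

PROOF. Applying (4) to row $j$ of $C$ gives $(Cy(t))_j\le tw_j$. By (5), the symmetry of $C$, and (2),

$$y^TCy=\sum_j\int_{s_j}^{s_j+y_j}2\,(Cy(t))_j\,dt\le\sum_jw_j\int_{s_j}^{s_j+y_j}2t\,dt=y^TMy .$$

This proves (6) and the sufficiency of $P\ge M$.

For necessity, fix $i<j$. Let $C_{ii}=w_i$ and $C_{ij}=C_{ji}=M_{ij}$, with all other entries zero. This matrix is clearly subordinate if $ij\in E$. If $ij\in\bar E$, it is subordinate because $M_{ij}=w_j\le w_i$ and no clique contains both vertices. For $y=e_i+\varepsilon e_j$ with $\varepsilon>0$ we obtain

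$$0\le y^T(P-C)y=2\varepsilon(P_{ij}-M_{ij})+\varepsilon^2w_j .$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $P_{ij}\ge M_{ij}$. □

The matrices $C=w_ie_ie_i^T$ show that the diagonal coefficients in (6) cannot be lowered either.

Let $\omega_i$ be the largest weight of a clique containing $i$. For $ij\in E$, let $\omega_{ij}$ be the largest weight of a clique containing both $i$ and $j$.

**Corollary 5** *Every $x\in\Delta$ satisfies*

$$x^TB^*x\ \ge\ \sum_{i,j\in V}\frac{x_ix_j}{\max(\omega_i,\omega_j)}\ \ge\ \frac1\omega \tag{7}$$

*and*

$$\sum_{i:\,d_i>0}\frac{\omega_i\,d_i}{\omega_i-w_{\min}}\,x_i^2+2\sum_E\frac{\omega_{ij}}{\omega_{ij}-w_{\min}}\,x_ix_j+2\sum_{\bar E}\max(d_i,d_j)\,x_ix_j\le1. \tag{8}$$

PROOF. In both parts we use (6) with $y_i=x_i/w_i$.

For (7), take $C_{ij}=w_iw_j/\max(\omega_i,\omega_j)$ for all $i,j$. The sum of row $j$ over a nonempty clique $Q$ is at most $w_j\sum_{i\in Q}w_i/W(Q)=w_j$, so $C$ is subordinate.

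For (8), take

$$C_{jj}=\frac{w_j(w_j-w_{\min})}{\omega_j-w_{\min}}\quad(d_j>0),\qquad C_{ij}=\frac{w_iw_j}{\omega_{ij}-w_{\min}}\quad(ij\in E),$$

with all other entries zero. The sum of row $j$ over a clique $Q$ is at most its sum over the clique $Q'=(Q\cap N(j))\cup\{j\}$. If $W(Q')=w_{\min}$, this sum is zero. Otherwise each denominator in it is at least $W(Q')-w_{\min}$, and the numerators add up to $w_j(W(Q')-w_{\min})$. So $C$ is subordinate.

Now multiply (6) by $w_{\min}$ and add $x^T(J-w_{\min}B^*)x$ to both sides. The right side becomes $1$. The matrix $J-w_{\min}B^*$ has entries $d_i$ on the diagonal, $1$ on $E$, and $\max(d_i,d_j)$ on $\bar E$, so the left side becomes that of (8). □

When $\omega>w_{\min}$, the upper bound in Theorem 1 is what remains of (8) after the last sum is discarded and every $\omega_i$ and $\omega_{ij}$ is increased to $\omega$. For unit weights, (8) is the continuous form of the localized Turán theorem [4,13].

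Theorem 4 also contains the sufficiency part of the Hoffman–Pereira criterion [9]. Let $H$ be symmetric with unit diagonal and entries in $\{0,\pm1\}$, and suppose that $H_{ij}=H_{ik}=-1$ implies $H_{jk}=1$. Join $i$ and $j$ when $H_{ij}\ne1$, take unit weights, and let $C$ be the 0–1 matrix marking the entries $-1$. Then $C$ is subordinate and $H=M-C$. Hence $H$ is *copositive*, that is, $y^THy\ge0$ for all $y\ge0$.

The same path gives an exact formula in which the square in (2) is replaced by a general convex function.

**Proposition 6** *Let $\varphi$ be convex and continuously differentiable on $[0,\infty)$, with $\varphi(0)=0$. Then*

$$\min\Big\{\sum_jw_j\big(\varphi(s_j+y_j)-\varphi(s_j)\big):\ y\ge0,\ w^Ty=1\Big\}=\omega\,\varphi(1/\omega).$$

PROOF. Let $\Phi(y)=\omega\,\varphi(w^Ty/\omega)$. By (4) and the monotonicity of $\varphi'$, we have $\partial_j\Phi(y(t))\le w_j\varphi'(t)$. The lower bound now follows from (5). It is attained at $y=\chi^Q/\omega$ for a maximum weight clique $Q$, since then $s_j=0$ for all $j\in Q$. □

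## 3 The exact quadratic formulations

Call a symmetric matrix $B$ *admissible* if it agrees with $B^*$ on the diagonal and on $E$, and $B_{ij}\ge1/\max(w_i,w_j)$ on $\bar E$. All matrices in the table of Section 1 are admissible.

**Theorem 7** *For a symmetric matrix $B$ the following are equivalent.*

*(i) $B$ is admissible.*

*(ii) For every nonempty $U\subseteq V$, the minimum of $x^TBx$ over the points of $\Delta$ supported in $U$ is $1/\omega(G[U],w)$.*

*(iii) The equality in (ii) holds whenever $|U|\le2$.*

PROOF. (i)⇒(ii). This is the implication that can also be derived from [1]. Admissibility passes to induced subgraphs, so we may take $U=V$. By (7), $x^TBx\ge x^TB^*x\ge1/\omega$. On the other hand, the value at $x^Q$ is $1/W(Q)$ for every nonempty clique $Q$.

The implication (ii)⇒(iii) is trivial.

(iii)⇒(i). One-element sets give $B_{ii}=1/w_i$. Let $U=\{i,j\}$ with $i<j$.

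Suppose $ij\in E$. On the corresponding segment, $x_i^2/w_i+x_j^2/w_j\ge1/(w_i+w_j)$, with equality only at the interior point $x^U$. A negative $B_{ij}$ would lower the minimum and a positive one would raise it. Thus $B_{ij}=0$.

Suppose $ij\in\bar E$. Then $e_i$ is a minimizer on the segment. The derivative at $e_i$ towards $e_j$ is $2(B_{ij}-1/w_i)$, and it must be nonnegative. □

In particular, Theorem 1 remains true when $2\sum_{\bar E}\max(d_i,d_j)x_ix_j$ is added to its objective.

Next we drop all assumptions on the form of the entries and of the optimal value. A *pair rule* consists of a real function $g$ of one positive variable and two symmetric real functions $a,b$ of two positive variables. No continuity is assumed. The rule assigns to each weighted graph the program $\min_{x\in\Delta}x^THx$, where

$$H_{ii}=g(w_i),\qquad H_{ij}=a(w_i,w_j)\ \text{ on }E,\qquad H_{ij}=b(w_i,w_j)\ \text{ on }\bar E.$$

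**Theorem 8** *For a pair rule the following are equivalent.*

*(i) There is an injective function $h$ such that the optimal value is $h(\omega(G,w))$ for every weighted graph.*

*(ii) In every weighted graph, a clique is the support of some global minimizer if and only if it has maximum weight.*

*(iii) There are constants $\alpha\in\mathbb R$ and $\beta>0$ such that, for every weighted graph, $H=\alpha J+\beta B$ with $B$ admissible.*

PROOF. (iii)⇒(ii). By Theorem 7, the minimum over the face of a clique $Q$ is $\alpha+\beta/W(Q)$, attained at $x^Q$. The global minimum is $\alpha+\beta/\omega$.

(ii)⇒(i). Let $\nu(K)$ be the optimal value for a weighted complete graph $K$. By (ii) it is attained at a point of full support. Take complete graphs $K,K'$ with $W(K)\ge W(K')$ and form their disjoint union. By (ii) its optimal value is $\nu(K)$, so $\nu(K)\le\nu(K')$. Equality holds exactly when $K'$ is the support of a global minimizer, that is, when $W(K')=W(K)$.

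Hence $\nu(K)=h(W(K))$ for a strictly decreasing function $h$. In an arbitrary graph the optimum is attained on a maximum weight clique, so it equals $h(\omega)$.

(i)⇒(iii). One-vertex graphs give $g=h$. Two non-adjacent vertices of weights $u<v$ give $h(v)\le g(u)=h(u)$, so $h$ is strictly decreasing.

Consider the complete graph on $k\ge2$ vertices of weight $u$. Its objective is

$$a(u,u)+\big(h(u)-a(u,u)\big)\sum_ix_i^2 .$$

If $h(u)\le a(u,u)$, the minimum would be $h(u)$, which differs from $h(ku)$. Therefore $h(u)>a(u,u)$ and

$$h(ku)=a(u,u)+\frac{h(u)-a(u,u)}{k}.$$

Letting $k\to\infty$ shows that $a(u,u)$ equals $\alpha=\lim_{t\to\infty}h(t)$ for every $u$. It follows that the positive function $u(h(u)-\alpha)$ is unchanged when $u$ is multiplied by a positive integer. It thus has a constant value $\beta>0$ on the positive rationals. By monotonicity, $h(u)=\alpha+\beta/u$ for all $u>0$.

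The principal submatrices of $H$ are the matrices that the rule assigns to the induced subgraphs. So $(H-\alpha J)/\beta$ satisfies condition (ii) of Theorem 7 and is admissible. □

The proof of Theorem 4 also provides a rounding procedure. It replaces the pairwise transfer of mass in [5, Lemma 2].

**Algorithm 1 (Rounding by truncation)**

**Input:** *a weighted graph $(G,w)$ and a point $x\in\Delta$.*

**Output:** *a clique $Q$.*

1. *Set $y_i:=x_i/w_i$ and compute the numbers $s_j$.*
2. *Among the positive numbers of the form $s_j$ or $s_j+y_j$, choose $t$ maximizing $w^Ty(t)/t$, with $y(t)$ given by (3).*
3. *Decompose $y(t)$ as in Lemma 2.*
4. *Return the heaviest clique of the decomposition.*

**Proposition 9** *Algorithm 1 uses $O(n^3)$ arithmetic operations, and its output satisfies $W(Q)\ge1/(x^TBx)$ for every admissible $B$.*

PROOF. The operation count follows from Lemma 2. Let $\rho$ be the maximum found in step 2. It is a weighted average of the clique weights in step 3, so $W(Q)\ge\rho$.

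The function $w^Ty(t)$ vanishes at $0$, is linear between consecutive breakpoints, and is constant after the last one. Step 2 examines all its positive breakpoints, so $w^Ty(t)\le\rho t$ for all $t\ge0$. Using (5) with $\Phi(y)=(w^Ty)^2$, and then (2), we obtain $1\le\rho\,y^TMy\le\rho\,x^TBx$. □

## 4 Local and global optima

**Definition 10** *A* balanced forest *on $S\subseteq V$ is a rooted forest with vertex set $S$ such that:*

- *two distinct vertices of $S$ are non-adjacent in $G$ if and only if one is an ancestor of the other;*
- *the weight of each vertex that has children equals the total weight of its children.*

*Its* weight *$\sigma$ is the total weight of its leaves.*

For a leaf $\ell$, let $\pi_\ell(y)$ be the sum of the coordinates of $y$ along the path from the root of its tree to $\ell$. We say that the forest *carries* a point $x\in\Delta$ if $x$ has support $S$ and the vector $y_i=x_i/w_i$ satisfies $\pi_\ell(y)=1/\sigma$ for every leaf.

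In a balanced forest, $w_i$ is the total weight of the leaves at or below $i$. Likewise, $M_{ij}$ is the total weight of the leaves at or below both $i$ and $j$. Hence every $y$ supported in $S$ satisfies

$$w^Ty=\sum_\ell w_\ell\,\pi_\ell(y),\qquad y^TMy=\sum_\ell w_\ell\,\pi_\ell(y)^2. \tag{9}$$

A clique meets each root-to-leaf path at most once. If a clique of $G[S]$ misses such a path, the leaf of that path can be added to it. So every maximal clique of $G[S]$ has weight $\sigma$. In particular, the roots have total weight $\sigma$.

**Lemma 11** *Let $P\ge M$ be symmetric and agree with $M$ on the diagonal and on $E$. Let $S$ be nonempty, and suppose that $P_S$ is positive semidefinite and $P_Sy=\tau w_S$ for some $\tau>0$ and some positive $y\in\mathbb R^S$. Then $P_S=M_S$, and there is a balanced forest on $S$ with $\pi_\ell(y)=\tau$ for all leaves.*

PROOF. We use induction on $|S|$, the case $|S|=1$ being immediate. If the complement of $G[S]$ is disconnected, then $P_S$ is block diagonal, and we take the union of the forests of the blocks. So assume that this complement is connected and $|S|\ge2$.

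Let $c$ be a heaviest vertex of $S$. Split $S\setminus\{c\}$ into the nonempty set $D$ of non-neighbors of $c$ and the set $D'$ of its neighbors. Put $\theta=\tau-y_c$. Row $c$ of the system gives

$$\sum_{i\in D}P_{ci}y_i=\theta w_c, \tag{10}$$

so $\theta>0$. Define

$$X=\sum_{i\in D,\ k\in D'}P_{ik}y_iy_k,\qquad Y=\sum_{i\in D}(P_{ci}-w_i)y_i .$$

Both numbers are nonnegative, the second because $M_{ci}=w_i$ for $i\in D$.

Let $v$ agree with $y$ on $D$ and vanish elsewhere. Multiply row $i$ of the system by $y_i$ and sum over $i\in D$. With (10) this gives

$$v^TPv+y_c\theta w_c+X=\tau(\theta w_c-Y).$$

Thus $v^TPv=\theta^2w_c-X-\tau Y$. Using (10) again,

$$(\theta e_c-v)^TP(\theta e_c-v)=\theta^2w_c-2\theta^2w_c+v^TPv=-X-\tau Y .$$

Positive semidefiniteness forces $X=Y=0$. Since $X=0$, every vertex of $D'$ is adjacent to all of $D\cup\{c\}$, and the connectedness of the complement gives $D'=\emptyset$. Since $Y=0$, we have $P_{ci}=w_i=M_{ci}$ for $i\in D$.

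The rows indexed by $D$ now read $P_Dy_D=\theta w_D$. By induction, $P_D=M_D$, and $D$ has a balanced forest with path sums $\theta$. By (9) and (10), its weight is $\theta^{-1}\sum_{i\in D}w_iy_i=w_c$. Making its roots the children of $c$ gives a balanced forest on $S$ with path sums $\theta+y_c=\tau$. □

**Theorem 12** *Let $B$ be admissible.*

*(a) Every local minimizer $x$ of $x^TBx$ on $\Delta$ is carried by a balanced forest on its support $S$, and $B_S=B^*_S$. Every maximal clique of $G[S]$ has weight $1/(x^TBx)$.*

*(b) The global minimizers are exactly the points carried by balanced forests of weight $\omega$ on sets $S$ with $B_S=B^*_S$.*

PROOF. (a) Put $\tau=x^TBx>0$. The first order condition says that every coordinate of $B_Sx_S$ equals $\tau$. The second order condition says that $v^TB_Sv\ge0$ whenever the coordinates of $v\in\mathbb R^S$ sum to zero. Every vector of $\mathbb R^S$ has the form $v+rx_S$ with such a $v$, and

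$$(v+rx_S)^TB_S(v+rx_S)=v^TB_Sv+r^2\tau\ge0.$$

So $B_S$ is positive semidefinite.

Apply Lemma 11 with $P_{ij}=w_iw_jB_{ij}$ and $y_i=x_i/w_i$. It gives $B_S=B^*_S$ and a balanced forest with path sums $\tau$. By (9), $1=w^Ty=\tau\sigma$, which proves (a).

(b) A global minimizer has the stated form by (a) and Theorem 7. Conversely, (9) gives $x^TBx=y^TMy=1/\omega$ at every point of that form. □

For the matrix of [5], the equality $B_{ij}=B^*_{ij}$ on a non-adjacent pair means that both weights are $w_{\min}$. The forests are then unions of paths. Thus Theorem 12 recovers the complete multipartite supports of [5, Theorem 4] and extends them to local optima.

It remains to decide which cliques give local minimizers for $B^*$. Fix a nonempty clique $Q$, and put $Q_v=Q\setminus N(v)$ for $v\notin Q$. Define

$$T_i=\{v\notin Q:\ Q_v=\{i\}\}\quad(i\in Q),\qquad T_0=\{v\notin Q:\ |Q_v|\ge2,\ W(Q_v)=w_v\},$$

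and let $T$ be the union of all these sets.

**Theorem 13** *The point $x^Q$ is a local minimizer of $x^TB^*x$ on $\Delta$ if and only if both of the following hold.*

*(a) No clique $Q'$ with $|Q'\setminus Q|\le1$ or $|Q\setminus Q'|\le1$ is heavier than $Q$.*

*(b) If $v\in T_0$ and $u\in T$ are adjacent, then $Q_u\cap Q_v=\emptyset$.*

*If distinct subsets of $V$ have distinct weights, then the local minimizers are exactly the points $x^Q$ with $Q$ satisfying (a).*

PROOF. Consider $F(y)=y^TMy-2w^Ty$ on the nonnegative orthant. For $x\in\Delta$, the minimum of $F$ on the ray through $(x_i/w_i)_{i\in V}$ is $-1/(x^TB^*x)$. The minimizing point depends continuously on $x$ and equals $\chi^Q$ for $x=x^Q$. Hence $x^Q$ is a local minimizer on $\Delta$ if and only if $\chi^Q$ is a local minimizer of $F$.

We use the standard criterion for a quadratic function on a polyhedron [6]. A point is a local minimizer if and only if the derivative is nonnegative in every feasible direction and the quadratic part is nonnegative on every feasible direction of zero derivative.

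Half the gradient of $F$ at $\chi^Q$ vanishes on $Q$. At $v\notin Q$ it equals

$$g_v=\sum_{i\in Q_v}\min(w_i,w_v)-w_v .$$

We have $g_v\ge0$ if and only if $W(Q_v)\ge w_v$. Indeed, both inequalities hold if $w_i\ge w_v$ for some $i\in Q_v$, and otherwise they coincide. So the first order condition is the part of (a) with $|Q'\setminus Q|\le1$. Assume that it holds. Then every $Q_v$ is nonempty, and $g_v=0$ exactly for $v\in T$.

The feasible directions of zero derivative are therefore arbitrary on $Q$, nonnegative on $T$, and zero elsewhere. Minimize the quadratic part over the coordinates in $Q$, noting that $M_Q$ is diagonal. The second order condition becomes the copositivity of the matrix

$$R_{uv}=M_{uv}-\sum_{i\in Q}\frac{M_{iu}M_{iv}}{w_i},\qquad u,v\in T.$$

Let $v\in T_0$. Then $M_{iv}=w_i$ for $i\in Q_v$, so

$$R_{uv}=M_{uv}-\sum_{i\in Q_u\cap Q_v}M_{iu},\qquad R_{vv}=0.$$

A row with zero diagonal entry in a copositive matrix must be nonnegative. Once it is nonnegative, deleting it and its column does not affect copositivity.

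The last sum is at most $w_u$, because $g_u=0$. It is also at most $W(Q_v)=w_v$. Thus $R_{uv}\ge0$ holds automatically for $uv\in\bar E$. For $uv\in E$ it holds if and only if $Q_u\cap Q_v=\emptyset$. This is condition (b).

Now delete the indices in $T_0$. The entries of $R$ between different sets $T_i$ are $M_{uv}\ge0$, so only the diagonal blocks matter. The block of a nonempty $T_i$ has entries $M_{uv}-w_uw_v/w_i$. By Theorem 7 it is copositive if and only if $\omega(G[T_i],w)\le w_i$. These inequalities, for all $i\in Q$, form the part of (a) with $|Q\setminus Q'|\le1$.

Finally, suppose that all subset weights are distinct. Then $T_0$ is empty, and no vertex of a balanced forest has children. By Theorem 12, every local minimizer has the form $x^Q$. □

If $x^Q$ is a local minimizer for $B^*$, it is one for every admissible $B$, because $B\ge B^*$ and the two objectives agree at $x^Q$. So $B^*$ has the smallest set of locally optimal cliques among all admissible matrices.

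The inclusion can be strict. Let $G$ consist of a clique $Q$ of $k\ge2$ vertices of weight $1$ and an isolated vertex $v$ with $k<w_v<k^2$. Every matrix in the table of Section 1 satisfies $(Bx^Q)_v\ge1/\sqrt{w_v}>1/k$, so it has the suboptimal point $x^Q$ as a strict local minimizer. By Theorem 13, $B^*$ does not.

## 5 The trust region problem

The method of [5] rescales the variables and replaces nonnegativity by a spherical constraint. Put $z_i=\sqrt{w_i}$ and $Z=\operatorname{diag}(z)$. For an admissible $B$ and a nonempty clique $Q$, the corresponding program is

$$\min\ u^TZBZu\quad\text{subject to}\quad z^Tu=1,\quad u^Tu=1/W(Q). \tag{11}$$

The point $u^Q=Z^{-1}x^Q$ is feasible. A feasible point $u$ is *stationary* if $ZBZu=\mu_1z+\mu_2u$ for some real $\mu_1,\mu_2$.

**Proposition 14** *The point $u^Q$ is stationary for (11) if and only if $\sum_{i\in Q_v}w_iB_{iv}$ has the same value for all $v\notin Q$.*

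PROOF. Divide coordinate $i$ of the stationarity equation by $z_i$. The equations indexed by $Q$ all become $1=\mu_1W(Q)+\mu_2$, which can be solved for $\mu_2$ whatever $\mu_1$ is. The equation for $v\notin Q$ becomes $\sum_{i\in Q_v}w_iB_{iv}=\mu_1W(Q)$. □

With $B_{iv}=1/w_{\min}$ on $\bar E$, this is [5, Theorem 8] together with its converse. With $B=B^*$, the condition holds whenever all outside vertices have the same number of non-neighbors in $Q$ and none is heavier than any of its non-neighbors in $Q$. This case requires no equalities between weights.

## 6 Remarks and conclusions

We have extended the weighted Motzkin–Straus theorem to symmetric matrices of weights, with coefficients that are optimal for every graph. For vertex weights, we have classified the exact formulations given by pair rules and described their optima.

For unit weights, Baek and Vargas [2] proved that the quartic form $\sum_{i,j}(\omega B^*-J)_{ij}u_i^2u_j^2$ becomes a sum of squares after multiplication by $(\sum_iu_i^2)^{\omega-1}$. For general weights, no power of this multiplier need suffice. Take a 5-cycle with unit weights and an isolated vertex of weight $2$. Then $2B^*-J$ is the Horn matrix bordered by a zero row and column, which has no such certificate by a result of Laurent and Vargas [11].

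We have not determined the equality cases of (6) for an arbitrary subordinate matrix. Nor have we tested whether using $B^*$ and Algorithm 1 improves the QUALEX-MS heuristic of [5] in practice. Both changes fit within its $O(n^3)$ operation count.

## References

[1] R. Aharoni, T. Kaiser, and S. Zerbib, Fractional covers and matchings in families of weighted $d$-intervals, *Combinatorica* **37** (2017) 555–572; arXiv:1402.2064.

[2] J. Baek and L.F. Vargas, Sum-of-squares certificates for copositive matrices via recursive identities: the de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices, arXiv:2609.01010 (2026).

[3] I.M. Bomze, On standard quadratic optimization problems, *J. Global Optim.* **13** (1998) 369–387.

[4] D. Bradač, A generalization of Turán's theorem, arXiv:2205.08923 (2022).

[5] S. Busygin, A new trust region technique for the maximum weight clique problem, *Discrete Appl. Math.* **154** (2006) 2080–2096.

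[6] L. Contesse, Une caractérisation complète des minima locaux en programmation quadratique, *Numer. Math.* **34** (1980) 315–332.

[7] L.E. Gibbons, D.W. Hearn, P.M. Pardalos, and M.V. Ramana, Continuous characterizations of the maximum clique problem, *Math. Oper. Res.* **22** (1997) 754–768.

[8] L. Guigues, Graph normalization: fast binarizing dynamics for differentiable MWIS, arXiv:2605.05330 (2026).

[9] A.J. Hoffman and F. Pereira, On copositive matrices with $-1,0,1$ entries, *J. Combin. Theory Ser. A* **14** (1973) 302–309.

[10] T. Kelly and L. Postle, Fractional coloring with local demands and applications to degree-sequence bounds on the independence number, arXiv:1811.11806 (2018).

[11] M. Laurent and L.F. Vargas, Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph, *Math. Oper. Res.* **48** (2023) 1017–1043.

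[12] L. Liu and B. Ning, A new spectral Turán theorem for weighted graphs and consequences, arXiv:2510.26410 (2025).

[13] D. Malec and C. Tompkins, Localized versions of extremal problems, *European J. Combin.* **112** (2023) 103715.

[14] M.-A. Miri, B. Emami, and P. Wang, Standard quadratic formulations of many NP problems: a simplex-based compilation framework for combinatorial optimization, arXiv:2610.01911 (2026).

[15] T.S. Motzkin and E.G. Straus, Maxima for graphs and a new proof of a theorem of Turán, *Canad. J. Math.* **17** (1965) 533–540.
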